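# Criteria and Average-Loss Rates of Wide Quadratic Networks beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with step-size $\eta$ often keeps making progress after the sharpness has passed $2/\eta$, a behavior called the *Edge of Stability* (EoS). Zhang and Karbasi (2024) analyzed it under a quadratic loss, for one sample with two features of different size. We show that a wide version of their non-degeneracy criterion gives a global guarantee for arbitrary multi-sample data.

Our model is regression on a $d\times d$ matrix parameterized as $\sum_j s_jw_jw_j^\top$, with fixed, uniformly random output weights $s_j$. It includes two-layer networks with quadratic activation and overparameterized matrix sensing. Take any even, convex, Lipschitz loss, realizable labels, a random isotropic initialization of any scale, and width at least of order $dT^2\log(dT)$. With high probability, the loss averaged over $T$ steps is $\tilde O(T^{-1/2})$, and $\tilde O(T^{-2/3})$ if the loss is smooth. The constant step-size is restricted by the Lipschitz constant and the size of the data, but not by the sharpness.

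In particular, every step-size is allowed for a suitably clipped quadratic loss. With output weights $\pm1$, by contrast, every interpolator of nonzero labels is unstable once the step-size is large. For the unclipped quadratic loss, the bound holds as long as the updates stay bounded and flip no weight. We verify this for positive semidefinite matrix factorization, with positive output weights and small initialization, up to $\sqrt5-1$ times the classical threshold. The proof combines an exact energy inequality with a complex-analytic inequality for products of non-commuting matrices.

## 1 Introduction

The standard analysis of GD rests on the descent lemma, which needs the largest Hessian eigenvalue, or *sharpness*, to stay below $2/\eta$. Cohen et al. (2021) found that neural network training routinely violates this requirement. The loss oscillates, yet it falls in the long run. Without the descent lemma, a global explanation must rule out every cycle and chaotic set on which GD could remain.

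For regression, the global results we know concern one sample, or special data that reduce to a few scalar recursions. Several of them attribute convergence to a subquadratic loss (Ahn et al., 2023; Song and Yun, 2023).

Zhang and Karbasi (2024) found a different mechanism. They train a diagonal linear network with quadratic loss on the single sample $((1,x),\mu)$. For $\eta\mu$ slightly above $1$, the strong coordinate oscillates, and the oscillation makes the weak coordinate grow. If $0<|x|<1/(\eta\mu)$, this growth eventually stabilizes the iteration. From experiments they propose three criteria for EoS: overparameterization, a nonzero label, and features of unequal size. Their theorems cover two features and $\eta\mu$ at most about $1.12$. For larger steps they assume that chaos does not occur, and they study several samples only empirically.

We ask whether this mechanism can drive the loss down on *arbitrary* data. Their model can be read as a network with quadratic activation and a one-dimensional input, whose fixed output weights are the features. Their third criterion then says that the **output weights have different sizes**. This reading makes sense in every input dimension and for every dataset. We prove that uniformly spread output weights let such a network fit any realizable data, in the sense of average loss, under a step-size condition in which the sharpness does not appear.

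### 1.1 Our contribution and relation to previous works

Our convergence results use fixed uniform output weights, isotropic initialization, and a width polynomial in the horizon $T$.

- **Arbitrary data and sharpness.** For every even convex loss, we bound the average loss of any trajectory whose updates are bounded and flip no weight (Theorem 1). For Lipschitz losses, an explicit step-size bound guarantees this condition at every initialization scale. With realizable labels the rate is $\tilde O(T^{-1/2})$, and $\tilde O(T^{-2/3})$ for smooth losses. Other labels are covered by an oracle inequality.
- **The unclipped quadratic loss.** For factorization of a matrix $Y\succeq0$, with positive output weights and small initialization, we prove that no flip occurs when $\eta\|Y\|\le\sqrt5-1$. If also $\eta\|Y\|>1$, the sharpness does cross $2/\eta$ for small enough initialization and large enough width (Theorem 2). For arbitrary realizable data, we obtain a polynomial rate at an explicit smaller step-size (Corollary 1).
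- **Chaos need not be assumed away.** At infinite width and with realizable labels, the average loss tends to zero whenever the gradient matrices stay bounded and the steps eventually keep a margin from flipping (Proposition 2).
- **The criteria matter.** If the output weights are bounded away from zero, large steps make all interpolators unstable, and the loss can have a positive floor (Proposition 1). The exponent $1/2$ cannot be improved (Proposition 3).

Our conclusions concern the average loss, and hence the best iterate and the averaged predictor. We do not prove convergence of the last iterate. We also need many neurons, so the two-feature theorems of Zhang and Karbasi are not special cases of ours.

The main obstacle is non-commutativity. In a diagonal model, a persistent mean gradient forces a weak coordinate to grow, because logarithms of the updates add. For matrices this is false, since rotations can cancel the growth. We show that they cannot cancel it for all output weights at once.

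### 1.2 Related works

**Edge of Stability.** Damian et al. (2023) describe a local self-stabilization mechanism. MacDonald et al. (2025) prove convergence rates for a scalar output, and MacDonald and Vidal (2026) extend them to any number of samples. The latter is the closest multi-sample result we know. It assumes a start near a manifold of flat minima, a simple top Hessian eigenvalue, and a step-size near the threshold.

Wang et al. (2022), Chen et al. (2023), Liang and Montúfar (2025) and Gan (2026) analyze scalar, rank-one or orthogonal models. Litman (2026) derives global identities for the curvature along the trajectory, which do not bound the loss. The global large-step rates of Wu et al. (2024) and Cai et al. (2024) concern classification with the logistic loss. Kim and Lee (2026) study how large steps redistribute signal among parallel linear pathways.

**Quadratic parameterizations.** Even et al. (2023) and Sanyal et al. (2026) characterize the large-step bias of diagonal networks, assuming convergence in the EoS regime. Global results for overparameterized matrix sensing use small steps and restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021). Zhang and Peyré (2026) prove linear convergence of two-layer linear networks for small steps. For nonsmooth losses, the usual constant-step guarantee reaches only a neighborhood of the solutions (Davis et al., 2018).

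**Ideas that we borrow.** Chizat and Bach (2018) exclude a suboptimal limit by showing that some neurons would grow without bound. Meltzer and Liu (2023) use the weight norm to control catapults in quadratic models. Blier et al. (2019) propose giving each unit a random learning rate. The scalar case of Lemma 2 is the wealth argument of universal portfolios and coin betting (Cover, 1991; Orabona and Pál, 2016). Our use of complex analysis for matrix products is inspired by Sutter et al. (2017). Dereziński and Dong (2026) also bound a matrix sum through an analytic product, in a different setting.

## 2 Preliminary and setup

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $C,c$ denote positive universal constants, and $C$ may change from line to line. The notation $\tilde O$ hides logarithms and fixed problem parameters.

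### 2.1 Model and algorithm

The data are symmetric $d\times d$ matrices $A_1,\dots,A_n$ and labels $y\in\mathbb R^n$. Put
$$\mathcal A(B)=(\langle A_k,B\rangle)_{k\le n},\qquad \mathcal A^*g=\sum_kg_kA_k,\qquad K=\max_{\|g\|=1}\|\mathcal A^*g\|.$$
By duality, $\|\mathcal A(B)\|\le K\|B\|_*$.

The network has fixed output weights $s_1,\dots,s_m$ and trainable weights $W=(w_1,\dots,w_m)$, with $w_j\in\mathbb R^d$. Its predictor, residual and risk are
$$B_W=\sum_{j}s_jw_jw_j^\top,\qquad r(W)=\mathcal A(B_W)-y,\qquad \mathcal L(W)=l(r(W)).$$
Throughout, $l:\mathbb R^n\to\mathbb R$ is **convex and even, with $l(0)=0$**.

Write $B_t$ and $r_t$ for the values at $W_t$, and let $g_t$ be any subgradient of $l$ at $r_t$. GD with constant step-size $\eta$ is
$$w_{j,t+1}=(I-s_jG_t)\,w_{j,t},\qquad G_t=2\eta\,\mathcal A^*g_t. \tag{1}$$
All neurons are therefore governed by one matrix polynomial:
$$w_{j,t}=M_t(s_j)\,w_{j,0},\qquad M_t(s)=(I-sG_{t-1})\cdots(I-sG_0). \tag{2}$$
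The *quadratic loss* is $l(r)=\|r\|^2/4$, for which $G_t=\eta\mathcal A^*r_t$. The sharpness is $S_t=\lambda_{\max}(\nabla^2\mathcal L(W_t))$. Following Zhang and Karbasi, we say that EoS occurs if $S_t>2/\eta$ for some $t$.

**Examples.**

- With $A_k=x_kx_k^\top$, the model is the network $x\mapsto\sum_js_j\langle w_j,x\rangle^2$.
- With $d=n=1$ and $A_1=1$, and with the features and their negatives as output weights, it is the model of Zhang and Karbasi.
- If the $A_k$ form an orthonormal basis of the symmetric matrices and $y=\mathcal A(Y)$, the quadratic loss gives $\mathcal L(W)=\|B_W-Y\|_F^2/4$. We call this *matrix factorization*.
- Block off-diagonal $A_k$ give two-layer linear networks $\sum_js_ju_jv_j^\top$ with both layers trained.

For $s_j>0$, rescaling $w_j$ by $\sqrt{s_j}$ turns (1) into GD on the usual factorization $UU^\top$, with step-size $\eta s_j$ on column $j$.

## 3 EoS under Even Losses: The Criteria

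We first examine what the criteria of Zhang and Karbasi mean for this model.

**Proposition 1.** *Let the initialization be arbitrary, let $s_j\in[-1,1]$, and put $\sigma=\min_j|s_j|$.*

1. *If $y=0$ and $s_jG_t\preceq\gamma I$ for all $j,t$, where $\gamma\in(0,1)$, then $\sum_{t\ge0}\mathcal L(W_t)\le\|W_0\|_F^2/(2(1-\gamma)\eta)$.*
2. *Let $y\ne0$, and let $l$ equal the quadratic loss near $0$. Every $W$ with $r(W)=0$ has sharpness at least $2\sigma a$, where $a$ is the smallest nonzero singular value of $\mathcal A^*y$. For factorization of $Y\succeq0$ with positive output weights, its sharpness is at least $2\sigma\|Y\|$.*
3. *Let $d=n=1$, $A_1=1$, $l(r)=|r|$ and $\eta<1/2$. For all but countably many $y$, we have $|r_t|+|r_{t+1}|\ge\eta\sigma|y|$ for every $t$.*

Part 1 explains the criterion $y\ne0$: in the absence of flips, only the labels can sustain an oscillation.

Part 2 recovers the threshold $|x|=1/(\eta\mu)$ of Zhang and Karbasi. It also shows that width alone does not help. With $s_j=\pm1$ and $\eta>1/a$, all interpolators are linearly unstable at every width. For ordinary factorization, where $s_j=1$, this happens as soon as $\eta\|Y\|>1$.

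These observations suggest spreading the output weights down to zero. The next section shows that this is sufficient.

## 4 Theoretical Analysis: Rates under Multi-sample Case

**Assumption 1.** Fix a horizon $T\ge1$ and $\delta\in(0,1)$.

1. Either $J=[0,1]$ and $\mathcal C$ is the positive semidefinite cone, or $J=[-1,1]$ and $\mathcal C$ is the set of all symmetric matrices.
2. The $s_j$ are independent and uniform on $J$, and $w_{j,0}=\alpha\xi_j/\sqrt m$ with $\alpha>0$. The $\xi_j$ are i.i.d. and independent of the $s_j$, with $\mathbb E\,\xi\xi^\top=I$ and $\|\xi\|^2=d$.
3. The width satisfies $m\ge8d(T+1)^2\log(d(T+1)/\delta)$.

We also allow $m=\infty$, in which case sums over neurons become expectations. For example, $B_t=\alpha^2\,\mathbb E[sM_t(s)M_t(s)^\top]$ and $\|W_t\|_F^2=\alpha^2\,\mathbb E\|M_t(s)\|_F^2$. The bounds below then hold deterministically for every $T$.

For $\gamma\in(0,1)$, we call step $t$ **$\gamma$-flip-free** if
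$$\|G_t\|\le2\qquad\text{and}\qquad sG_t\preceq\gamma I\quad\text{for all }s\in J.$$
Each factor $I-sG_t$ is then positive definite, so no weight is reflected. This condition involves the gradient matrix only. It puts no bound on the Gauss–Newton part of the Hessian.

**Theorem 1.** *Suppose Assumption 1. There is an event of probability at least $1-\delta$, determined by the $(s_j,\xi_j)$ alone, on which the following holds for all data, all even convex losses, all $\alpha,\eta>0$, $\gamma\in(0,1)$ and $Z\in\mathcal C$. Assume that either*

- *(a) $l$ is $\vartheta$-Lipschitz and $2\eta\vartheta K\le\gamma$, or, more generally,*
- *(b) steps $0,\dots,T$ are $\gamma$-flip-free.*

*Define*
$$\varepsilon_Z=l\Big(\frac{4(y-\mathcal A(Z))}{1-\gamma}\Big),\qquad \Lambda=1+\log\Big[\frac{d(T+1)}{1-\gamma}\Big(1+\frac{\|Z\|_*+\eta\varepsilon_Z}{\alpha^2}\Big)\Big].$$
*Then*
$$\frac1T\sum_{t<T}\mathcal L(W_t)\le2\varepsilon_Z+\frac{C}{(1-\gamma)\eta}\Big(\frac{\alpha^2d}{T}+\frac{\Lambda\|Z\|_*}{\sqrt T}\Big). \tag{3}$$
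*If moreover $y=\mathcal A(Z)$ and $\nabla l$ is $\beta$-Lipschitz, then*
$$\frac1T\sum_{t<T}\mathcal L(W_t)\le C\,\frac{\alpha^2d+\Lambda\|Z\|_*}{(1-\gamma)\eta T}+C\Big(\frac{\Lambda\|Z\|_*}{1-\gamma}\Big)^{4/3}\frac{(\beta K^2)^{1/3}}{(\eta T)^{2/3}}. \tag{4}$$

The next theorem verifies (b) for the unclipped quadratic loss, beyond the classical threshold.

**Theorem 2.** *Suppose Assumption 1 with $J=[0,1]$, and consider factorization of $Y\succeq0$. Let $\eta\|Y\|\le\sqrt5-1$ and $\eta\alpha^2d\le1/2$. Then every step is $\gamma$-flip-free with $\gamma=1-1/\sqrt5$. On the event of Theorem 1, with $\Lambda$ evaluated at $Z=Y$,*
$$\frac1T\sum_{t<T}\|B_t-Y\|_F^2\le C\,\frac{\alpha^2d+\Lambda\operatorname{tr}Y}{\eta T}+C\,\frac{(\Lambda\operatorname{tr}Y)^{4/3}}{(\eta T)^{2/3}}.$$
*If also $\eta\|Y\|>1$, then for every sufficiently small $\alpha$ there is a time $t_*$ such that $\mathbb P(S_{t_*}>2/\eta)\to1$ as $m\to\infty$.*

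We make several remarks on these results.

First, Theorem 1 assumes nothing about the rank, conditioning or distribution of the data. Small initialization costs only $\log(1/\alpha)$, so the theorem covers the feature-learning regime. By convexity, its bounds also hold for the loss of the averaged predictor $T^{-1}\sum_{t<T}B_t$.

Second, condition (a) involves neither $\alpha$ nor the curvature of $l$. Given **any** $\eta>0$, put $\tau=1/(2\eta K)$ and take the clipped quadratic loss
$$l(r)=\begin{cases}\|r\|^2/4,&\|r\|\le\tau,\\ \tau\|r\|/2-\tau^2/4,&\|r\|>\tau.\end{cases}$$
Then (a) holds with $\gamma=1/2$, and (4) applies with $\beta=1/2$ for realizable labels. The fraction of clipped steps is at most $4/\tau^2$ times the right side of (4). All other steps are ordinary GD steps on the quadratic loss. This includes step-sizes at which, by Proposition 1, the network with weights $\pm1$ has no stable interpolator.

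Third, the theorem locates the role of subquadratic growth in this model. Near zero the loss may be subquadratic, quadratic or superquadratic. Slow growth at large residuals is used only to prevent flips. Even for the $\ell_1$ loss, (3) has no error floor when the labels are realizable, although the step-size is constant.

Lastly, we record two consequences for arbitrary data, followed by a lower bound. The first consequence concerns plain GD, with no clipping or perturbation, at a smaller step-size.

**Corollary 1.** *Suppose Assumption 1. Let $l$ be the quadratic loss, let $y=\mathcal A(Z)\neq0$ with $Z\in\mathcal C$, and let $\alpha^2d\le\|Z\|_*$. Evaluate $\Lambda$ at $\gamma=1/2$, and take $\eta=c/(K^2\|Z\|_*\Lambda T^{1/4})$ for a small universal $c$. On the event of Theorem 1,*
$$\frac1T\sum_{t<T}\mathcal L(W_t)\le\frac{CK^2\|Z\|_*^2\Lambda^2}{\sqrt T}.$$

The second is a counterpart of Proposition 1 of Zhang and Karbasi, with no hypothesis about chaos.

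**Proposition 2.** *Let $m=\infty$ and $y\in\mathcal A(\mathcal C)$, and let $\eta,\alpha>0$ be arbitrary. Suppose that*
$$\sup_t\|G_t\|<\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\ \max_{s\in J}\lambda_{\max}(sG_t)<1.$$
*Then $T^{-1}\sum_{t<T}\mathcal L(W_t)\to0$. For the quadratic loss, this holds whenever $\limsup_t\mathcal L(W_t)<1/(4\eta^2K^2)$.*

**Proposition 3.** *Let $m=\infty$, $J=[0,1]$, $d=n=1$, $A_1=1$, $l(r)=|r|$ and $\gamma=2\eta<1$. For all but countably many $y>\alpha^2$, we have $|r_t|+|r_{t+1}|\ge\gamma^3y/(32\sqrt t)$ for every $t\ge1$.*

## 5 Proof overview

### 5.1 A toy model

Let $d=1$, so that the $G_t$ are numbers, and suppose $|G_t|\le1/2$. For $s\in(0,1]$,
$$\log M_T(s)\ge-s\sum_{t<T}G_t-s^2\sum_{t<T}G_t^2.$$
The first term rewards every neuron for a mean gradient. The second penalizes oscillation, and it penalizes weak neurons less. If no neuron has grown by more than a factor $e^L$, then the choice $s=T^{-1/2}$ gives
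$$-\sum_{t<T}G_t\le(L+1)\sqrt T.$$

For matrices, no single value of $s$ gives such a bound. Let $\Delta=\operatorname{diag}(2,1/2)$, and let $O$ be the rotation by $\pi/2$. Then $O^{-1}\Delta^kO\Delta^k=I$. Every real matrix with positive determinant is a product of symmetric positive definite matrices (Ballantine, 1968). Expand $O^{\pm1}$ in this way, write each factor of the word as $I-G_t$, and repeat the word periodically. For a large fixed $k$, the products $M_T(1)$ stay bounded, while $\lambda_{\max}(-\sum_{t<T}G_t)$ grows linearly in $T$.

### 5.2 Proof overview of main theorems

Define
$$N_t=\|W_t\|_F^2,\qquad h_t=2\eta\langle g_t,r_t\rangle,\qquad c_t=-2\eta\langle g_t,y\rangle.$$
Convexity gives $h_t\ge2\eta\mathcal L(W_t)\ge0$.

Our replacement for the descent lemma is an energy in which the loss has a *negative* sign.

**Lemma 1.** *Let $\gamma\in(0,1)$ and $E_t=(2-\gamma)N_t-2\eta\mathcal L(W_t)$. If $s_jG_t\preceq\gamma I$ for all $j$, then*
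$$E_{t+1}\le E_t-2(1-\gamma)h_t+2(2-\gamma)c_t.$$
*Moreover, $h_t\le\gamma N_t+c_t$ and $E_t\ge2(1-\gamma)N_t-c_t$.*

When $y=\mathcal A(Z)$, we have $c_t=-\langle G_t,Z\rangle$. A persistent loss therefore forces $\sum_tG_t$ to drift linearly, whether the motion is monotone, periodic or chaotic. The second lemma says that such a drift makes some neuron grow.

**Lemma 2.** *Let $G_0,\dots,G_{T-1}$ be any real symmetric matrices with $\|G_t\|\le b$, where $b\ge1$. Put*
$$P=\sum_{t<T}\|G_t\|,\qquad L=\log\max_{s\in[0,1]}\|M_T(s)\|.$$
*Then*
$$\lambda_{\max}\Big(-\sum_{t<T}G_t\Big)\le C(1+\sqrt P)\big(L+b\log(2+P)\big).$$

The proof treats the output weight as a complex variable. For imaginary $s$, each factor $I-sG_t$ is unitary to first order, so the product is controlled whatever the order of its factors. The bounds on the two axes together control the derivative $M_T'(0)=-\sum_tG_t$.

The third lemma says that the finite network detects growth at any output weight.

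**Lemma 3.** *Under Assumption 1, with probability at least $1-\delta$, every real $d\times d$ matrix polynomial $M$ of degree at most $T$ satisfies*
$$\frac1m\sum_j\|M(s_j)\xi_j\|^2\ge\frac{\max_{s\in J}\|M(s)\|^2}{2(T+1)^2}.$$

This event is uniform in $M$. We therefore never need the finite network to track its infinite-width limit, which could fail under chaotic dynamics.

The three lemmas close a loop. Lemma 1 shows that $N_T$ is at most linear in $T$. Lemma 3 then makes $L$ logarithmic, and Lemma 2 bounds the drift by $\tilde O(\sqrt T)$. Returning to Lemma 1, the cumulative loss is $\tilde O(\sqrt T)$.

## 6 Conclusion

We studied wide quadratic networks with fixed uniform output weights and an even convex loss. As long as the steps are flip-free, GD drives the average loss down at a polynomial rate on all realizable data, with no condition on the sharpness. The non-degeneracy criterion, first observed for two features and one sample, thus extends to non-commuting, multi-sample problems.

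Convergence of the last iterate and behavior beyond the horizon allowed by a finite width remain open. So do trainable output weights and other activations.

---

# Appendix: Proofs

## A Proof of the Main Theorems

**Outline.** Sections A.1–A.3 prove the three lemmas. Section A.4 proves Theorem 1, A.5 proves Theorem 2, and A.6 proves Corollary 1 and Proposition 2. We use two published results.

- **Extended maximum principle** (Ransford, 1995, Theorem 3.6.9). Let $u$ be subharmonic and bounded above on a bounded planar domain. If $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$.
- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $v_1,\dots,v_m\in\mathbb R^p$ be independent, with $\mathbb E\,v_jv_j^\top=I$ and $\|v_j\|^2\le R$. Then $\sum_jv_jv_j^\top\succeq\frac m2I$ with probability at least $1-pe^{-m/(8R)}$.

### A.1 The energy inequality

*Proof of Lemma 1.* We drop the index $t$ and use primes for time $t+1$. Put $v_j=s_jGw_j$, so that $w_j'=w_j-v_j$, and let $\Gamma=\sum_j\|v_j\|^2$.

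Since $\langle G,B\rangle=2\eta\langle g,r+y\rangle=h-c$, expanding $\|w_j'\|^2$ gives
$$N'-N=-2h+2c+\Gamma. \tag{5}$$
The predictor is quadratic in the weights, so
$$2\eta\langle g,r'-r\rangle=\langle G,B'-B\rangle=\sum_j\big(-2\|v_j\|^2+v_j^\top(s_jG)v_j\big)\le-(2-\gamma)\Gamma. \tag{6}$$

We now apply the subgradient inequality at the *reflected* point $-r'$. By evenness,
$$l(r')=l(-r')\ge l(r)-2\langle g,r\rangle-\langle g,r'-r\rangle.$$
Multiplying by $2\eta$ and using (6) gives
$$2\eta\big(l(r')-l(r)\big)\ge-2h+(2-\gamma)\Gamma.$$
Subtract this from $(2-\gamma)$ times (5). The term $\Gamma$, which carries the sharpness, cancels. What remains is
$$E'-E\le-2(1-\gamma)h+2(2-\gamma)c.$$

Finally,
$$2\eta\,l(r)\le h=\sum_jw_j^\top(s_jG)w_j+c\le\gamma N+c,$$
which gives the other two claims. ∎

### A.2 Products of non-commuting matrices

*Proof of Lemma 2.* Let $\lambda=\lambda_{\max}(-\sum_tG_t)$, with real unit eigenvector $\zeta$. The polynomial $p(z)=\zeta^\top M_T(z)\zeta$ has real coefficients, with $p(0)=1$ and $p'(0)=\lambda$. The function $u=\log|p|$ is subharmonic, and $u\le L$ on $[0,1]$. Also $L\ge0$, because $M_T(0)=I$.

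Let $Q=\sum_t\|G_t\|^2\le bP$. For real $g$,
$$|1-zg|^2=1-2g\operatorname{Re}z+g^2|z|^2\le\exp\big(2|g|\,|\operatorname{Re}z|+g^2|z|^2\big).$$
Each $I-zG_t$ is unitarily diagonalizable. Submultiplicativity of the norm therefore gives
$$u(z)\le P|\operatorname{Re}z|+\tfrac12Q|z|^2\qquad(z\in\mathbb C). \tag{7}$$

**Step 1: a quadratic bound near the origin.** On the quarter disc $\{z=\rho e^{i\phi}:0<\rho<1,\ 0<\phi<\pi/2\}$, consider the bounded harmonic functions
$$\omega(z)=\frac2\pi\arg\frac{1+z^2}{1-z^2}=\frac2\pi\arctan\frac{2\rho^2\sin2\phi}{1-\rho^4},$$
$$\psi(z)=-\operatorname{Im}(z^2\log z)=\rho^2\big(\log(1/\rho)\sin2\phi-\phi\cos2\phi\big).$$
We compare $u$ with $v=L+(P+Q)\omega+Q\psi/\pi$ on the boundary, omitting the points $1$ and $i$.

- On the real radius, $\omega=\psi=0$, so $v=L\ge u$.
- On the imaginary radius, $\omega=0$ and $\psi=\pi\rho^2/2$. Hence $v\ge Q\rho^2/2\ge u$ by (7).
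- On the arc, $\omega=1$ and $\psi=-\phi\cos2\phi\ge-\pi/4$. Hence $v\ge P+3Q/4\ge u$ by (7).

The maximum principle gives $u\le v$ in the quarter disc.

Now fix $\rho\le1/2$. For $|z|=\rho$ we have $\omega\le2\rho^2$ and $\psi/\pi\le\rho^2(\log(1/\rho)+1/2)$. Since $u(\bar z)=u(z)$, it follows that
$$u(z)\le L+\rho^2\big(2P+Q(\tfrac52+\log\tfrac1\rho)\big)\qquad(|z|=\rho,\ \operatorname{Re}z\ge0). \tag{8}$$

**Step 2: the derivative at the origin.** The function $\tilde u(z)=u(z)+\frac Q2\operatorname{Re}(z^2)$ is subharmonic. By (7), it is nonpositive on the imaginary axis. By (8), on the right half of the circle $|z|=\rho$ it is at most
$$U=L+\rho^2\big(2P+Q(3+\log\tfrac1\rho)\big).$$
The harmonic measure of this half circle in the right half disc is
$$\frac2\pi\arctan\frac{2\rho\operatorname{Re}z}{\rho^2-|z|^2}.$$
The maximum principle therefore gives, for $0<x<\rho$,
$$\log|p(x)|\le\tilde u(x)\le\frac{2U}\pi\arctan\frac{2\rho x}{\rho^2-x^2}.$$
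Divide by $x$ and let $x\downarrow0$. This yields $\lambda\le4U/(\pi\rho)$.

Choose $\rho=1/(2+\sqrt P)$. Then $\rho P\le\sqrt P$ and $\rho Q\le b\sqrt P$, so
$$\lambda\le\frac4\pi\Big[L(2+\sqrt P)+\sqrt P\,\big(2+3b+b\log(2+\sqrt P)\big)\Big].$$
This implies the claim. ∎

### A.3 Finite width

*Proof of Lemma 3.* Let $\varphi_0,\dots,\varphi_T$ be the Legendre polynomials, orthonormal for the uniform probability on $J$. They satisfy $\varphi_k^2\le2k+1$ on $J$. Hence the vector $\varphi(s)=(\varphi_k(s))_{k\le T}$ has $\|\varphi(s)\|^2\le(T+1)^2$.

The vectors $v_j=\varphi(s_j)\otimes\xi_j\in\mathbb R^{d(T+1)}$ have $\mathbb E\,v_jv_j^\top=I$ and $\|v_j\|^2\le d(T+1)^2$. By the matrix Chernoff bound and the choice of $m$,
$$\frac1m\sum_jv_jv_j^\top\succeq\frac12I$$
with probability at least $1-\delta$. For $m=\infty$, the left side equals $I$.

Write $M(s)=\sum_k\varphi_k(s)F_k$ and $F=[F_0\ \cdots\ F_T]$. Then $M(s_j)\xi_j=Fv_j$. On the above event,
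$$\frac1m\sum_j\|M(s_j)\xi_j\|^2\ge\tfrac12\|F\|_F^2.$$
By Cauchy–Schwarz, $\|M(s)\|\le(T+1)\|F\|_F$ on $J$, which finishes the proof. ∎

### A.4 Proof of Theorem 1

We work on the event of Lemma 3. Under (a), $\|G_t\|\le2\eta K\vartheta\le\gamma$ for every $t$, so it suffices to treat (b).

Put $H=\sum_{t<T}h_t$ and $P=\sum_{t<T}\|G_t\|$. Define the drift by
$$D=\begin{cases}\max\{0,\lambda_{\max}(-\sum_{t<T}G_t)\},&J=[0,1],\\ \|\sum_{t<T}G_t\|,&J=[-1,1].\end{cases}$$
In both cases $D\le P\le2T$, and $-\sum_{t<T}\langle G_t,Z\rangle\le D\|Z\|_*$ for $Z\in\mathcal C$.

**Step 1: the drift controls the norm and the loss.** Let $e=y-\mathcal A(Z)$ and $\kappa=4/(1-\gamma)$. Evenness, convexity and $l\ge0$ give
$$\varepsilon_Z=l(-\kappa e)\ge-\kappa\langle g_t,e\rangle-\langle g_t,r_t\rangle.$$
Since $c_t=-\langle G_t,Z\rangle-2\eta\langle g_t,e\rangle$, we obtain
$$c_t\le-\langle G_t,Z\rangle+\tfrac{1-\gamma}4(h_t+2\eta\varepsilon_Z). \tag{9}$$
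Summing over $t<T$,
$$\sum_{t<T}c_t\le D\|Z\|_*+\tfrac{1-\gamma}4(H+2\eta T\varepsilon_Z). \tag{10}$$

At time $T$ we have $\|G_T\|\le2$, and $h_T\le N_T+c_T$ by Lemma 1. If $c_T>0$, then (9) gives
$$\tfrac34c_T\le2\|Z\|_*+\tfrac{1-\gamma}4(N_T+2\eta\varepsilon_Z).$$
So, whatever the sign of $c_T$,
$$c_T\le3\|Z\|_*+(1-\gamma)(N_T+2\eta\varepsilon_Z). \tag{11}$$

Now sum Lemma 1 over $t<T$. Using $E_0\le2\alpha^2d$ and the lower bound on $E_T$,
$$2(1-\gamma)(N_T+H)\le2\alpha^2d+2(2-\gamma)\sum_{t<T}c_t+c_T.$$
The right side of (10) is nonnegative, and $2(2-\gamma)\le4$. Inserting (10) and (11), and using $T+1\le2T$, we get
$$N_T+H\le\frac{2\alpha^2d+(4D+3)\|Z\|_*}{1-\gamma}+4\eta T\varepsilon_Z. \tag{12}$$

**Step 2: the norm controls the drift.** Substituting $D\le2T$ in (12) gives
$$\frac{N_T}{\alpha^2}\le\frac{11\,dT}{1-\gamma}\Big(1+\frac{\|Z\|_*+\eta\varepsilon_Z}{\alpha^2}\Big)\le11\exp(\Lambda-1).$$
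By (2) and Lemma 3,
$$\max_{s\in J}\|M_T(s)\|^2\le\frac{2(T+1)^2N_T}{\alpha^2}\le22\exp(3(\Lambda-1)).$$
Hence $\log\max_J\|M_T\|\le2\Lambda$. Also $\log(2+P)\le\log(2T+2)\le\Lambda$.

Apply Lemma 2 with $b=2$ to the sequence $(G_t)$. If $J=[-1,1]$, apply it also to $(-G_t)$, whose product is $M_T(-s)$. In both cases,
$$D\le C\Lambda(1+\sqrt P). \tag{13}$$

**Step 3: the rates.** We have $\sum_{t<T}\mathcal L(W_t)\le H/(2\eta)$ and $P\le2T$. Thus (12) and (13) give (3).

Now suppose that $y=\mathcal A(Z)$ and that $\nabla l$ is $\beta$-Lipschitz. Then $\varepsilon_Z=0$. Since $\nabla l(0)=0$, co-coercivity gives $\|g_t\|^2\le\beta\langle g_t,r_t\rangle$. Therefore $\|G_t\|^2\le2\eta\beta K^2h_t$, and Cauchy–Schwarz gives
$$P\le(2\eta\beta K^2TH)^{1/2}.$$
Put $X=N_T+H$ and $R=\Lambda\|Z\|_*/(1-\gamma)$. By (12) and (13),
$$X\le C\Big(\frac{\alpha^2d}{1-\gamma}+R\Big)+CR(\eta\beta K^2T)^{1/4}X^{1/4}.$$
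Young's inequality $aX^{1/4}\le\frac14X+\frac34a^{4/3}$ yields
$$N_T+H\le C\Big(\frac{\alpha^2d}{1-\gamma}+R+R^{4/3}(\eta\beta K^2T)^{1/3}\Big). \tag{14}$$
Dividing by $2\eta T$ proves (4). ∎

### A.5 Proof of Theorem 2

**An invariant region.** Here $G_t=\eta(B_t-Y)$. Take $\gamma=1-1/\sqrt5$. Then
$$\gamma(2-\gamma)=\tfrac45,\qquad \nu:=\|\eta Y+\gamma I\|\le\tfrac4{\sqrt5}.$$
We show by induction that $X_t:=\gamma I-G_t$ is positive semidefinite. This holds at $t=0$, because $\eta B_0\preceq\eta\alpha^2d\,I\preceq\gamma I$.

Suppose $X_t\succeq0$. Fix $z\in\mathbb R^d$ and a neuron $(s,w)$ at time $t$. Put $p=\langle w,z\rangle$ and $q=\langle w,X_tz\rangle$. The updated neuron satisfies $\langle w',z\rangle=(1-s\gamma)p+sq$. By Cauchy–Schwarz,
$$\langle w',z\rangle^2\le\big((1-s\gamma)^2+s^2\gamma(2-\gamma)\big)\big(p^2+\tfrac54q^2\big).$$
The first factor equals $1-2\gamma s(1-s)$, which is at most $1$. Multiplying by $s\ge0$ and summing over neurons gives
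$$B_{t+1}\preceq B_t+\tfrac54X_tB_tX_t.$$

Next, $\eta B_t=\eta Y+\gamma I-X_t\preceq\nu I-X_t$. Hence
$$X_t^{1/2}(\eta B_t)X_t^{1/2}\preceq\nu X_t-X_t^2\preceq\tfrac{\nu^2}4I\preceq\tfrac45I.$$
Combining the last two displays,
$$\eta B_{t+1}\preceq\eta B_t+X_t=\eta Y+\gamma I.$$
This says $X_{t+1}\succeq0$, and the induction is complete.

Since $B_t\succeq0$, we also have $G_t\succeq-\eta Y\succeq-2I$. Every step is therefore $\gamma$-flip-free. The rate is (4) with $Z=Y$, $K=1$ and $\beta=1/2$.

**A lower bound on the sharpness.** Let $\mu=\|Y\|$, with unit eigenvector $z$, and put $q_k=\sum_js_j^k\langle z,w_j\rangle^2$. For a direction $V=(v_j)$,
$$\nabla^2\mathcal L(W)[V,V]=\tfrac12\Big\|\sum_js_j(v_jw_j^\top+w_jv_j^\top)\Big\|_F^2+\sum_js_jv_j^\top(B_W-Y)v_j.$$
Take $v_j=s_j\langle z,w_j\rangle z$, so that $\|V\|_F^2=q_2$. The matrix inside the norm has $(z,z)$ entry $2q_2$, so the first term is at least $2q_2^2$. The second term equals $(q_1-\mu)q_3$, and $0\le q_3\le q_2$. Thus, whenever $q_2>0$,
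$$\lambda_{\max}(\nabla^2\mathcal L(W))\ge2q_2-\max\{0,\mu-q_1\}. \tag{15}$$

**The sharpness crosses the threshold.** Suppose $\eta\mu>1$. Fix $\epsilon\in(0,1/2)$ such that
$$\big(2(1-\epsilon)^3-\epsilon\big)\mu>2/\eta.$$
We first evaluate the right side of (15) at $m=\infty$.

By induction, each $G_t$ is then a polynomial in $Y$. Hence
$$q_{k,t}=\alpha^2\int_0^1s^kp_t(s)^2\,ds,\qquad p_t(s)=\prod_{i<t}(1+sa_i),\qquad a_i=\eta(\mu-q_{1,i}).$$
Let $t_*$ be the first time with $q_{1,t}\ge(1-\epsilon)\mu$. For $i<t_*$ we have $\epsilon<a_i\le2$. The lower bound on $a_i$ shows that $t_*$ is finite. The upper bound gives $q_{1,t_*}\le\alpha^29^{t_*}$, so $t_*\to\infty$ as $\alpha\to0$.

The polynomial $p_{t_*}$ is positive and nondecreasing on $[0,1]$. Each of its factors satisfies
$$\frac{1+(1-\epsilon)a_i}{1+(1-\epsilon/2)a_i}\le1-\frac{\epsilon^2}6.$$
Compare the contributions of $[0,1-\epsilon]$ and $[1-\epsilon/2,1]$ to $q_{1,t_*}$. The share of the first interval is at most $(4/\epsilon)(1-\epsilon^2/6)^{2t_*}$, which is below $\epsilon$ for small $\alpha$. For such $\alpha$,
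$$q_{2,t_*}\ge(1-\epsilon)^2q_{1,t_*}\ge(1-\epsilon)^3\mu.$$
The right side of (15) therefore exceeds $2/\eta$ at time $t_*$.

Now fix such an $\alpha$ and the corresponding $t_*$. At finite width, induction on $t$ shows that $q_{1,t_*}$ and $q_{2,t_*}$ are fixed polynomials in the entries of finitely many matrices $m^{-1}\sum_js_j^k\xi_j\xi_j^\top$. By the law of large numbers, they converge in probability to their values at $m=\infty$. Then (15) gives $\mathbb P(S_{t_*}>2/\eta)\to1$. ∎

### A.6 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Since $\|B_t\|_*\le N_t$, we have
$$\|G_t\|\le\eta K\|r_t\|\le\eta K^2(N_t+\|Z\|_*).$$
We prove by induction that $\|G_t\|\le1/2$ for $t\le T$. At $t=0$, the bound above is at most $2c$.

Suppose the claim holds through some time $t<T$. The event of Lemma 3 covers all smaller degrees, and $\Lambda$ increases with the horizon. So (14) applies at horizon $t$. For $c\le1$ it gives
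$$N_t\le C_1\Lambda\|Z\|_*T^{1/4},$$
where $C_1\ge1$ does not depend on $c$. (For $t=0$ this bound is immediate.)

By (1), $N_{t+1}\le\frac94N_t$. Hence $\|G_{t+1}\|\le c(\frac94C_1+1)$, which is at most $1/2$ for a small universal $c$. This completes the induction. Substituting the value of $\eta$ in (4) proves the corollary. ∎

*Proof of Proposition 2.* Write $y=\mathcal A(Z)$ with $Z\in\mathcal C$. Choose $t_0$ and $\gamma\in(0,1)$ such that $sG_t\preceq\gamma I$ for all $s\in J$ and $t\ge t_0$. In this proof, the $O(\cdot)$ terms may depend on everything except $T$.

The numbers $c_t=-\langle G_t,Z\rangle$ are bounded. Summing Lemma 1 from $t_0$ gives, with $D$ as in A.4,
$$2(1-\gamma)\Big(N_T+\sum_{t<T}h_t\Big)\le4D\|Z\|_*+O(1).$$
Since $D\le P=O(T)$, we get $N_T=O(T)$. Lemma 3 then gives $\log\max_J\|M_T\|=O(\log T)$, and Lemma 2 gives $D=O(\sqrt T\log T)$. Substituting back, $\sum_{t<T}\mathcal L(W_t)=O(\sqrt T\log T)$.

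For the quadratic loss, $\|G_t\|\le2\eta K\sqrt{\mathcal L(W_t)}$, which gives the last statement. ∎

## B Proofs of Propositions 1 and 3

*Proof of Proposition 1.*

**Part 1.** Here $c_t=0$. Summing Lemma 1 gives
$$2(1-\gamma)\Big(N_T+\sum_{t<T}h_t\Big)\le2N_0$$
for every $T$. The claim follows from $h_t\ge2\eta\mathcal L(W_t)$.

**Part 2.** At an interpolator, for a direction $V=(v_j)$,
$$\nabla^2\mathcal L(W)[V,V]=\tfrac12\|\mathcal A(\dot B)\|^2,\qquad \dot B=\sum_js_j(v_jw_j^\top+w_jv_j^\top).$$
This is nonnegative, so we may assume $\sigma>0$.

Put $A_y=\mathcal A^*y$ and $v_j=s_jA_yw_j$. Then $\langle y,\mathcal A(\dot B)\rangle=2\|V\|_F^2$. Interpolation gives
$$\|y\|^2=\sum_js_jw_j^\top A_yw_j\le\sum_j\frac{|s_j|\,\|A_yw_j\|^2}a\le\frac{\|V\|_F^2}{\sigma a}.$$
By Cauchy–Schwarz, the Rayleigh quotient of $V$ is at least $2\|V\|_F^2/\|y\|^2\ge2\sigma a$.

For factorization, apply (15) with $q_1=\|Y\|$ and $q_2\ge\sigma q_1$.

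**Part 3.** Put $\gamma=2\eta$. Until the residual vanishes we have $G_t=\pm\gamma$. Hence
$$M_t(s)=(1-\gamma s)^k(1+\gamma s)^{t-k}\qquad\text{for some }0\le k\le t. \tag{16}$$
The resulting values of $B_t$ lie in a countable set that does not depend on $y$. For $y$ outside this set, the residual never vanishes.

Now $\Gamma=\gamma^2\sum_js_j^2w_{j,t}^2$, so (6) gives
$$|r_t|+|r_{t+1}|\ge\gamma\sum_js_j^2w_{j,t}^2. \tag{17}$$
The right side is at least $\gamma\sigma|B_t|\ge\gamma\sigma|y|-|r_t|$. Rearranging proves the claim. ∎

*Proof of Proposition 3.* Exclude countably many $y$ as above, so that (16) and (17) hold for all $t$.

If $B_t<y/2$, then $|r_t|>y/2$ and the claim holds. Otherwise
$$B_t=\alpha^2\int_0^1sM_t(s)^2\,ds\ge\frac y2>\frac{\alpha^2}2.$$
This forces $2k<t$ in (16), since $2k\ge t$ would give $0<M_t\le1$ on $[0,1]$.

It follows that
$$\frac{M_t(s)^2}{(1-\gamma^2s^2)^t}=\Big(\frac{1+\gamma s}{1-\gamma s}\Big)^{t-2k}$$
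is increasing in $s$. Reweighting a probability density by an increasing function cannot lower its mean. Therefore
$$\frac{\int_0^1s^2M_t(s)^2\,ds}{\int_0^1sM_t(s)^2\,ds}\ge\frac{\int_0^1s^2(1-\gamma^2s^2)^t\,ds}{\int_0^1s(1-\gamma^2s^2)^t\,ds}\ge\frac{1/(32t^{3/2})}{1/(2\gamma^2t)}=\frac{\gamma^2}{16\sqrt t}.$$
For the numerator we restricted to $s\le1/(2\sqrt t)$, where $(1-\gamma^2s^2)^t\ge3/4$.

By (17),
$$|r_t|+|r_{t+1}|\ge\frac{\gamma^3B_t}{16\sqrt t}\ge\frac{\gamma^3y}{32\sqrt t}.$$
∎
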